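\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}

\title{Hiding the Source of Evolving Data:\\ Real-Time Frequency Estimation from Forecast Revisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Longitudinal protocols for local differential privacy (LDP) depend on data that seldom change. We consider users whose values may change at every step, following a personal random source that even the client does not know. We ask that the whole report stream be $\epsilon$-indistinguishable between any two sources in a given class, and that the real-time frequency estimates be unbiased on \emph{every} input sequence.

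Let $\epsilon\le1$, with $n$ users and $\tau$ collections. For every class closed under conditioning on the past, we show that the optimal error is governed by the factorization norm $\gamma$ of the \emph{expected} sequences. It is $O((\gamma+1)\log\tau\log N/(\epsilon\sqrt n))$, where $N$ is a covering number of the class, and it is $\Omega(\gamma/(\epsilon\sqrt n))$ once $\gamma\ge10$. The upper bound comes from a new protocol, LOngitudinal FOrecast REvisions (LOFORE). For hidden Markov sources with $r$ states and $s$ regime switches, it has error $O((s+1)r^5\log^3(2r\tau)/(\epsilon\sqrt n))$, whatever the domain size and mixing time. LDP on sequences would cost $\sqrt\tau$. The linear dependence on $s$ is necessary for long horizons, and it drops to $\sqrt s$ under approximate privacy. For exchangeable sources, a second protocol runs forever with a per-user variance within an additive constant of the best one-shot oracle.

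The lower bounds concern unbiased protocols without server feedback. The privacy guarantee does not cover an adversary who already knows most of a user's sequence.
\end{abstract}

\section{Introduction}\label{sec:intro}

Telemetry systems ask the same users for the same attribute again and again, in order to follow its histogram over time. Under local differential privacy (LDP), the cost of these repeated reports accumulates. Two families of protocols limit that cost.

Protocols based on \textbf{memoization}, such as RAPPOR~\cite{rappor}, $d$BitFlipPM~\cite{microsoft} and LOLOHA~\cite{loloha}, reuse their noise. They satisfy LDP when the user's value is constant. Protocols based on \textbf{data changes}~\cite{efmrtt,oww} satisfy LDP for sequences that change at most $s$ times, with an error proportional to $\sqrt s$ at best. Neither family protects a user whose value keeps changing. The danger is concrete: pool inference attacks recover a user's preferences from repeated private reports~\cite{pool}.

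Arcolezi, Pinz\'on, Palamidessi and Gambs~\cite{loloha} bring out the difficulty. They observe that LDP on sequences cannot survive an unbounded number of useful reports. They propose instead to measure privacy after shuffling the input in time, and they ask for reasonable conditions on non-constant data under which the LDP inequality can hold.

We study that question for conditions that are probabilistic. Each user's sequence is drawn from a personal \emph{source}, that is, a probability law on sequences. The source describes the user's habits: which values she takes, how long she keeps them, and when her routine changes. We impose the LDP inequality on the entire report stream, with the source as the private input. This is the notion of profile-based or distribution privacy~\cite{profile,distp}, and it reduces to ordinary LDP for deterministic sources. For accuracy we assume nothing about the data, so the server sees an unexpected trend at the moment it happens.

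The obstacle is that the server must learn something about every value, so its reports accumulate information without bound. We arrange for nearly all of this information to concern the coin flips of the source, and almost none of it the source itself.

\medskip\noindent\textbf{Main contributions.} Our protocol, LOngitudinal FOrecast REvisions (LOFORE), does not report values. The client keeps a forecast of its own future and reports how this forecast was revised. The revisions add up to the current value on every input. When the data follow the forecaster's model, the encoded revisions are exactly independent fair bits. Hypercontractivity then bounds the cost of not knowing the true source. Throughout this summary $\epsilon\le1$, and protocols are unbiased and receive no feedback.
\begin{itemize}
\item \emph{A characterization} (Theorem~\ref{thm:char}). For any class of sources closed under conditioning on the past, the optimal error is determined by the factorization norm of the expected sequences, up to a factor $\log\tau\log N$ and lower-order additive terms. Here $N$ is a covering number of the class, and some dependence on it is unavoidable. The number of changes in the data does not appear.
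\item \emph{Switching hidden Markov sources} (Theorem~\ref{thm:hmm}). With a fixed number of hidden states and $s$ regime switches, the error is $(s+1)\,\mathrm{polylog}(\tau)/(\epsilon\sqrt n)$ at every time step, with pure privacy. No mixing, stationarity or positivity is assumed. Under $(\epsilon,\delta)$-privacy the factor $s$ becomes $\sqrt s$, and every property of the sequence that is not too unlikely is protected as well. Both powers of $s$ are optimal for long horizons and small $\delta$ (Theorem~\ref{thm:lower}).
\item \emph{Shuffled time} (Theorem~\ref{thm:exch}). Applied to arbitrary sequences, the shuffling idea of~\cite{loloha} means privacy over exchangeable sources. Memoization with finite tables fails this requirement. We meet it forever, with per-user variance at most $70$ above that of any one-shot oracle. Bounded variance forever is impossible already for two-state Markov chains.
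\end{itemize}

\noindent\textbf{Outline.} Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:lofore} presents LOFORE and proves the first two results, and Section~\ref{sec:exch} treats exchangeable sources. Section~\ref{sec:comparison} compares the guarantees and proves the remaining lower bounds. Sections~\ref{sec:discussion}--\ref{sec:conclusion} discuss limitations, related work and open problems.

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Notation.} The domain $V$ has $k\ge2$ values, the horizon is $\tau\ge2$, and $L=\lfloor\log_2\tau\rfloor+1$. We write $[r]=\{1,\dots,r\}$ and $v_{\le t}=(v_1,\dots,v_t)$. For measures, $P\le cQ$ means $P(E)\le cQ(E)$ for every event $E$. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\subsection{Problem Statement}

Each of $n$ users holds a sequence $v\in V^\tau$ and independently runs a randomized client $\M$. The messages sent up to time $t$ depend only on $v_{\le t}$ and on the client's coins. We write $\M(v)$ for the law of the complete transcript, including any published coins.

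The protocol has \emph{noise level} $\sigma$ if, for all $t$ and all $a\in V$, there is a function $Z_t(a)$ of the messages up to time $t$ such that
\[
\E\,Z_t(a)=\ind[v_t=a]\quad\text{and}\quad \Var[Z_t(a)]\le\sigma^2\qquad\text{for every }v\in V^\tau .
\]
The server averages the $Z_t(a)$ over the users. Every frequency is then estimated in real time, without bias, with root mean squared error at most $\sigma/\sqrt n$. The ``error'' in the abstract and introduction is this quantity.

\subsection{Local Differential Privacy Over a Class of Sources}

A \emph{source} is a law $P$ on $V^\tau$. The transcript of a user with source $P$ has law $\M(P)=\sum_vP(v)\M(v)$.

\begin{definition}[LDP over a class]\label{def:ldp}
A protocol is \emph{$(\epsilon,\delta)$-LDP over} a class $\cP$ of sources if
\[
\M(P)(S)\le e^\epsilon\,\M(P')(S)+\delta
\]
for all $P,P'\in\cP$ and all measurable sets $S$ of transcripts. When $\delta=0$ we say $\epsilon$-LDP over $\cP$.
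\end{definition}

The client sees only $v$ and is not told $P$. The inequality extends to mixtures of members of $\cP$. For the class of all point masses it is ordinary LDP on sequences.

Definition~3.2 of~\cite{loloha} shuffles the input before applying the mechanism, but it admits only inputs that list each value once. All such inputs have the same law after shuffling. If arbitrary sequences are admitted, one obtains Definition~\ref{def:ldp} for the \emph{exchangeable} sources, those invariant under permutations of time.

\subsection{Two Tools}

\noindent\textbf{Factorization norm.} For a real matrix $F$ with finitely many columns, $\gamma_2(F)$ is the least value of $\sup_i\|A_i\|\max_j\|B_j\|$ over vectors with $F_{ij}=\ip{A_i}{B_j}$. The vectors may be taken in finite dimension. We use the following standard facts~\cite{lss}.
\begin{itemize}
\item $\gamma_2$ is a norm. It does not increase when rows or columns are deleted, repeated or negated, or when rows are replaced by convex combinations of rows and zero.
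\item $\gamma_2(F)\le\sqrt c\,\sup|F_{ij}|$ if $F$ has $c$ columns.
\item $\gamma_2(F)\le1$ if all rows have Euclidean norm at most $1$, or if all rows equal one vector with entries in $[-1,1]$.
\item The matrix whose rows are all of $\{\pm1\}^d$ has $\gamma_2=\sqrt d$.
\end{itemize}

\noindent\textbf{Hypercontractivity.} On $\{\pm1\}^d$ with the uniform measure, let $T_\rho f(y)$ be the mean of $f$ after flipping each bit of $y$ independently with probability $(1-\rho)/2$. The Bonami--Beckner theorem~\cite[Ch.~10]{odonnell} states that
\begin{equation}\label{eq:hyper}
\|T_\rho f\|_{1+\lambda}\le\|f\|_{1+\rho^2\lambda}\qquad(0\le\rho\le1,\ \lambda\ge0).
\end{equation}

\subsection{Existing Memoization Protocols}

RAPPOR, $d$BitFlipPM and LOLOHA share one form. The client draws a table $\Theta$ from a finite set, independently of its data. At each time it draws an independent report from a law $K_\Theta(\cdot\mid v_t)$ on a finite set. Such protocols do not hide even a memoryless source.

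\begin{proposition}[Finite tables reveal the source]\label{prop:memo}
Fix $a,a'\in V$ and let $\beta=\Pr[K_\Theta(\cdot\mid a)\ne K_\Theta(\cdot\mid a')]$. For every $\epsilon$, every $\delta<\beta$ and all large $\tau$, the protocol is not $(\epsilon,\delta)$-LDP over the i.i.d.\ sources on $\{a,a'\}$.
\end{proposition}

\begin{proof}
If $a$ has probability $p$, the empirical law of the reports converges to $pK_\Theta(\cdot\mid a)+(1-p)K_\Theta(\cdot\mid a')$. For $p=0$ this limit lies in a fixed finite set $\Lambda$. For each table that separates $a$ from $a'$, the limit is an injective function of $p$. So for some $p$ and $c>0$, it is at distance at least $2c$ from $\Lambda$ for all such tables. The event that the empirical law is at distance at least $c$ from $\Lambda$ has probability at least $\beta-o(1)$ under this $p$, and $o(1)$ under $p=0$.
\end{proof}

For LOLOHA and $a\ne a'$ we have $\beta\ge1/4$. Indeed, the hashes differ with probability at least $1/2$, and the two memoized responses then differ with probability at least $1/2$.

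\section{LOFORE}\label{sec:lofore}

We begin with the obstruction that the protocol has to match. The \emph{mean curve} of a source is $m_P(t,a)=P(v_t=a)$. Let $\gamma(\cP)$ be the $\gamma_2$ norm of the matrix with rows $m_P$, $P\in\cP$, and columns $(t,a)$.

\begin{theorem}[Mean curves must be simple]\label{thm:mean}
Let $0<\epsilon\le1$ and $\delta\le\epsilon^2/(k\tau)$. If a protocol with noise level $\sigma$ is $(\epsilon,\delta)$-LDP over $\cP$, then $\gamma(\cP)\le1+4\epsilon(\sigma+1)$.
\end{theorem}

\begin{proof}
Fix $P_0\in\cP$. For $P\in\cP$, let $f$ and $f_0$ be densities of $\M(P)$ and $\M(P_0)$. Let $\tilde f$ be $f$ clipped to the interval $[e^{-\epsilon}f_0,e^\epsilon f_0]$. Writing $Z=Z_t(a)$, we have
\[
m_P(t,a)=m_{P_0}(t,a)+\int(\tilde f-f_0)Z+\int(f-\tilde f)Z ,
\]
and $\E Z^2\le(\sigma+1)^2$ under every source.

The first term contributes at most $1$ to $\gamma_2$. The second is the inner product in $L^2(f_0)$ of $Z$ with $\tilde f/f_0-1$, whose modulus is at most $e^\epsilon-1\le2\epsilon$. It contributes at most $2\epsilon(\sigma+1)$.

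For the third, $|f-\tilde f|=(f-e^\epsilon f_0)_++(e^{-\epsilon}f_0-f)_+$. Each summand has integral at most $\delta$, and they are bounded by $f$ and $f_0$ respectively. By Cauchy--Schwarz, the third term is at most $2\sqrt\delta(\sigma+1)$ in absolute value. Since there are $k\tau$ columns, it contributes at most $2\epsilon(\sigma+1)$.
\end{proof}

\subsection{Overview of LOFORE}

The protocol is built from a public source $\mu$ with full support, called the \emph{forecaster}. For a history $w\in V^t$, its forecast is
\[
F_t(w;j,a)=\mu(v_j=a\mid v_{\le t}=w),\qquad t\le j\le\tau,\ a\in V .
\]
View $F_t$ as a matrix with rows $w$ and columns $(j,a)$. The \emph{forecast norm} of $\mu$ is $\Gamma=\max_{1\le t\le\tau}\gamma_2(F_t)$. After rescaling and adding one coordinate, we can write
\[
F_t(w;j,a)=\ip{A_t(w)}{B_t(j,a)},\qquad\|A_t(w)\|=1,\quad\|B_t(j,a)\|\le\Gamma .
\]

For a level $h\in\{0,\dots,L-1\}$, let $\cT_h$ be the set of odd multiples of $2^h$ in $[\tau]$. Put $t_h(j)=2^h\lfloor j/2^h\rfloor$. The binary expansion of $j$ gives a telescoping sum, valid for every sequence $v$:
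\begin{equation}\label{eq:tele}
\ind[v_j=a]=\mu(v_j=a)+\sum_{h:\ t=t_h(j)\in\cT_h}\Big(F_t(v_{\le t};j,a)-F_{t-2^h}(v_{\le t-2^h};j,a)\Big).
\end{equation}
Each summand is the revision of the forecast over a block of length $2^h$.

A user works at one level and sends one bit per block. That bit encodes either her revised forecast or, with the opposite sign, the forecast she would hold after a \emph{simulated} block. The expected difference is the revision. If her data really follow $\mu$, the two cases have the same law, and the random sign erases everything.

\subsection{Client-Side of LOFORE}

The parameters are $\epsilon\in(0,1]$, two numbers $R,\lambda\ge1$, and a possibly empty list of sources $P_1,\dots,P_N$ such that
\[
P_i\le e^R\mu\quad\text{for all }i,\qquad N\le e^\lambda .
\]

\begin{algorithm}[ht]
\caption{Client-Side of LOFORE.}\label{alg:client}
\begin{algorithmic}[1]
\State $\rho\gets1/\sqrt{R(1+\lambda)}$; \ $\kappa\gets\epsilon/40$.
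\State Draw $h$ uniformly from $\{0,\dots,L-1\}$, and independent standard Gaussian vectors $g_t$, $t\in\cT_h$.
\State Send $\omega=(h,(g_t)_t)$. All later coins are secret.
\State With probability $1-\kappa$: draw $y$ from the density $c_\omega$ in \eqref{eq:cover}, send $y_t$ at each time $t\in\cT_h$, and skip the loop. \Comment{Cover branch}
\For{each time $t\in\cT_h$} \Comment{Real branch}
\State Draw a uniform sign $S_t$.
\State If $S_t=+1$, let $w_t\gets v_{\le t}$.
\State If $S_t=-1$, let $w_t$ be $v_{\le t-2^h}$ followed by $2^h$ values drawn from $\mu(\cdot\mid v_{\le t-2^h})$.
\State $\xi_t\gets S_t\cdot\sign\ip{g_t}{A_t(w_t)}$. \Comment{$\sign 0=1$}
\State Send $y_t=\xi_t$ with probability $(1+\rho)/2$, and $y_t=-\xi_t$ otherwise.
\EndFor
\end{algorithmic}
\end{algorithm}

Fix $\omega$. All densities below are taken with respect to the uniform measure on $\{\pm1\}^{\cT_h}$, and $\E_y$ denotes the uniform average. Let $\ell_Q$ be the density of $y$ in the real branch when $v\sim Q$. Let $\ell^*=\max_i\ell_{P_i}$, with $\ell^*=0$ for an empty list. The cover density is
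\begin{equation}\label{eq:cover}
c_\omega(y)=\frac{4+\ell^*(y)+\ell^*(-y)}{4+2\,\E_y\ell^*}.
\end{equation}
It does not depend on the data, so the cover branch can draw its whole stream in advance.

\medskip\noindent\textbf{Privacy analysis.}

\begin{lemma}[Revisions are fair bits]\label{lem:fair}
For every $\omega$, if $v\sim\mu$ then the bits $\xi_t$, $t\in\cT_h$, are independent and uniform.
\end{lemma}

\begin{proof}
Condition on $v_{\le t-2^h}$ and on the coins used at earlier reporting times. These times are at most $t-2^{h+1}$, so all earlier bits are determined. The true block and the simulated block both have conditional law $\mu(\cdot\mid v_{\le t-2^h})$. Hence $w_t$ is conditionally independent of $S_t$, and $\xi_t$ is conditionally uniform.
\end{proof}

\begin{lemma}[Cost of a wrong forecaster]\label{lem:moment}
If $Q\le e^R\mu$, then $\E_y\,\ell_Q^{1+\lambda}\le e^\lambda$ for every $\omega$. Moreover, $\E_y\ell^*\le e^2$.
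\end{lemma}

\begin{proof}
Let $f$ be the density of $\xi$ under $Q$. The map from the law of $v$ to the law of $\xi$ is linear and monotone, so Lemma~\ref{lem:fair} gives $f\le e^R$. Put $p=1+\rho^2\lambda$. Since $\E_y f=1$, we have $\E_y f^p\le e^{R(p-1)}$, and therefore
\[
\|f\|_p\le e^{R(p-1)}=e^{\lambda/(1+\lambda)}.
\]
As $\ell_Q=T_\rho f$, the first claim follows from \eqref{eq:hyper}. For the second,
\[
\E_y\ell^*\le\Big(\sum_i\E_y\ell_{P_i}^{1+\lambda}\Big)^{1/(1+\lambda)}\le(Ne^\lambda)^{1/(1+\lambda)}\le e^2.\qedhere
\]
\end{proof}

\begin{theorem}[Privacy of LOFORE]\label{thm:privacy}
For every source $Q'$ and every set $S$ of transcripts:
\begin{enumerate}
\item[(a)] $\M(Q)(S)\le e^\epsilon\M(Q')(S)$ whenever $Q\le2P_i$ for some $i$;
\item[(b)] $\M(Q)(S)\le e^\epsilon\M(Q')(S)+e^{-\lambda}$ whenever $Q\le e^R\mu$.
\end{enumerate}
\end{theorem}

\begin{proof}
The law of $\omega$ does not depend on the data, so we may fix $\omega$. The transcript density under $Q$ is $(1-\kappa)c_\omega+\kappa\ell_Q$. Under $Q'$ it is at least $(1-\kappa)c_\omega$. By Lemma~\ref{lem:moment}, the denominator in \eqref{eq:cover} is less than $19$, so
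\[
\max\{8,2\ell^*\}\le38\,c_\omega .
\]
At every $y$ with $\ell_Q(y)\le38c_\omega(y)$, the ratio of the two transcript densities is at most $1+38\kappa/(1-\kappa)\le e^\epsilon$.

In case (a), $\ell_Q\le2\ell^*$, so this covers every $y$. In case (b), it covers every $y$ with $\ell_Q(y)\le8$. On the remaining $y$, the excess mass is at most
\[
\E_y\big[\ell_Q\ind[\ell_Q>8]\big]\le8^{-\lambda}\,\E_y\ell_Q^{1+\lambda}\le(e/8)^\lambda\le e^{-\lambda}.\qedhere
\]
\end{proof}

\subsection{Server-Side of LOFORE}

At time $j$, for a user at level $h$, the server sets $t=t_h(j)\le j$ and computes
\begin{equation}\label{eq:est}
Z_j(a)=\mu(v_j=a)+\frac{\sqrt{2\pi}\,L}{\kappa\rho}\;y_t\,\ip{g_t}{B_t(j,a)} .
\end{equation}
The second term is omitted if $t\notin\cT_h$.

\begin{proposition}[Utility of LOFORE]\label{prop:utility}
LOFORE has noise level at most $101\,L\,\Gamma\sqrt{R(1+\lambda)}/\epsilon$.
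\end{proposition}

\begin{proof}
Fix $v$ and $h$ with $t=t_h(j)\in\cT_h$, and write $B=B_t(j,a)$. In the cover branch, $\E[y_t\mid\omega]=0$ because $c_\omega$ is even.

In the real branch, $(S_t,w_t)$ is independent of $g_t$. For a unit vector $A$ and a standard Gaussian $g$, we have $\E[\sign\ip gA\,\ip gB]=\sqrt{2/\pi}\,\ip AB$. By the tower property, the simulated history satisfies $\E F_t(w_t;j,a)=F_{t-2^h}(v_{\le t-2^h};j,a)$. Hence, in the real branch,
\[
\E\big[y_t\ip{g_t}{B}\big]=\frac{\rho}{\sqrt{2\pi}}\Big(F_t(v_{\le t};j,a)-F_{t-2^h}(v_{\le t-2^h};j,a)\Big).
\]
This branch has probability $\kappa$ and each level has probability $1/L$. So \eqref{eq:tele} gives $\E Z_j(a)=\ind[v_j=a]$.

Since $y_t^2=1$, the variance is at most $2\pi L^2\Gamma^2/(\kappa\rho)^2$. Finally, $40\sqrt{2\pi}<101$.
\end{proof}

\subsection{Selecting the Forecaster: General Classes}

Call $\cP$ \emph{closed under conditioning} if the following holds for every $P\in\cP$ and every history $w\in V^t$ of positive probability, $1\le t<\tau$: the law of $(v_{t+1},\dots,v_\tau)$ given $w$ is the law of the first $\tau-t$ values under some mixture of members of $\cP$. In other words, a user who enrolls late still belongs to the class.

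The \emph{covering number} $N(\cP)$ is the least $N\ge3$ for which there are $P_1,\dots,P_N\in\cP$ such that each $P\in\cP$ satisfies $P\le2P_i$ for some $i$.

\begin{theorem}[Characterization]\label{thm:char}
Let $\cP$ be closed under conditioning, with $\gamma=\gamma(\cP)$ and $N=N(\cP)<\infty$, and let $0<\epsilon\le1$. The infimum $\sigma^*$ of the noise levels of protocols that are $\epsilon$-LDP over $\cP$ satisfies
\[
\frac{\gamma-1}{4\epsilon}-1\ \le\ \sigma^*\ \le\ O\!\left(\frac{(\gamma+1)\log\tau\,\log N}{\epsilon}\right).
\]
Under $(\epsilon,\delta)$-LDP with $0<\delta\le1/e$, the factor $\log N$ can be replaced by $\sqrt{\log N\log(1/\delta)}$. The lower bound persists for $\delta\le\epsilon^2/(k\tau)$.
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:mean}. For the upper bound, let $U$ be the uniform law on $V^\tau$ and take
\[
\mu=\frac12U+\frac1{2N}\sum_iP_i,\qquad R=\ln(4N).
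\]
Then $P\le e^R\mu$ for every $P\in\cP$.

Conditioning $\mu$ on $w$ only reweights its components. By closure, the columns $j>t$ of each row of $F_t$ form a convex combination of the constant $1/k$ and of curves $m_P(j-t,a)$ with $P\in\cP$. These columns have $\gamma_2$ norm at most $\gamma+1$. In the columns $j=t$, each row is a unit vector. Hence $\Gamma\le\gamma+2$.

For pure privacy, use the list $P_1,\dots,P_N$ with $\lambda=\ln N$ and Theorem~\ref{thm:privacy}(a). For approximate privacy, use the empty list with $\lambda=\ln(1/\delta)$ and Theorem~\ref{thm:privacy}(b). Proposition~\ref{prop:utility} gives the noise level in both cases.
\end{proof}

Thus, at fixed $\epsilon$ and among closed classes with $\log N$ polylogarithmic in $\tau$, polylogarithmic noise is achievable exactly when $\gamma$ is polylogarithmic. In particular, the number of changes of the data can be replaced by the variation of their expectation.

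\begin{corollary}[Variation replaces changes]\label{cor:variation}
Put $m_P(0,\cdot)=0$, and suppose that $\sum_{t,a}|m_P(t,a)-m_P(t-1,a)|\le\Delta$ for all $P\in\cP$. Then $\gamma(\cP)\le L\sqrt\Delta$. Under the hypotheses of Theorem~\ref{thm:char}, $\sigma^*=O(\sqrt\Delta\,\log^2\tau\,\log N/\epsilon)$.
\end{corollary}

\begin{proof}
Associate with $P$ the vector of increments $m_P(t,a)-m_P(t-2^h,a)$, indexed by $h$, $t\in\cT_h$ and $a$. Its entries lie in $[-1,1]$, and at each level their absolute values sum to at most $\Delta$. Its squared norm is therefore at most $L\Delta$. Each $m_P(j,a)$ is the sum of at most $L$ prescribed entries, so $\gamma(\cP)\le L\sqrt\Delta$. Note also that $\Delta\ge1$.
\end{proof}

\subsection{Selecting the Forecaster: Switching Hidden Markov Sources}

Let $\cH(r,s)$ be the class of sources of the following form. A hidden state $z_0\in[r]$ has an arbitrary law. At time $t$, the pair $(v_t,z_t)$ is drawn from a kernel $K_t(\cdot,\cdot\mid z_{t-1})$. The kernels are arbitrary, except that $K_t\ne K_{t-1}$ for at most $s$ values of $t$. The class includes reducible and periodic chains, and chains with several arbitrarily slow time scales.

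\begin{theorem}[Switching hidden Markov sources]\label{thm:hmm}
Let $0<\epsilon\le1$, $r\ge1$, $s\ge0$ and $D=(s+1)r^2\log(2r\tau)$. For every domain size $k$:
\begin{enumerate}
\item[(a)] There is a protocol that is $\epsilon$-LDP over $\cH(r,s)$, with noise level $O(r^3D\log^2\tau/\epsilon)$.
\item[(b)] For $b\ge0$ and $0<\delta\le1/e$, there is a protocol that is $(\epsilon,\delta)$-LDP over all the sources $P(\cdot\mid E)$ with $P\in\cH(r,s)$ and $P(E)\ge e^{-b}$. Its noise level is
\[
O\!\left(r^3\log^2\tau\,\sqrt{(D+b)\log(1/\delta)}\,/\,\epsilon\right).
\]
\end{enumerate}
\end{theorem}

Part (b) protects the values as well as the source. For instance, the complete transcript hides whether $v_t=a$ or $v_t=a'$, provided both events have probability at least $e^{-b}$.

The main step is to bound the forecasts of all $r$-state chains at once. The next lemma shows that they can resonate only near roots of unity of small order.

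\begin{lemma}[Uniform resolvent bound]\label{lem:resolvent}
Let $T$ be an $r\times r$ stochastic matrix. Let $|\zeta|=1$, with $\zeta^q\ne1$ for $1\le q\le2r$. Then $I-\zeta T$ is invertible, and
\[
\|(I-\zeta T)^{-1}\|_{\infty\to\infty}\le G(\zeta):=3\sum_{q=1}^{2r}\frac{q^2}{|1-\zeta^q|}.
\]
\end{lemma}

\begin{proof}
Let $u\in\mathbb C^r$ and $\eta=\|u-\zeta Tu\|_\infty$. We must show that $\|u\|_\infty\le G(\zeta)\eta$. Write $\zeta=e^{i\theta}$. Let
\[
\psi(\varphi)=\max_z\operatorname{Re}(e^{-i\varphi}u_z)
\]
be the support function of the polygon spanned by the entries of $u$. Its Fourier coefficients are $\hat\psi(q)=\frac1{2\pi}\int\psi(\varphi)e^{-iq\varphi}d\varphi$.

The entries of $Tu$ lie in this polygon, so $\eta+\psi(\varphi-\theta)-\psi(\varphi)\ge0$. This function has mean $\eta$. The Fourier coefficients of a nonnegative function are bounded by its mean, and hence
\begin{equation}\label{eq:psi}
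|\hat\psi(q)|\le\eta/|1-\zeta^q|\qquad(1\le q\le2r).
\end{equation}

The function $\psi$ is a sinusoid between its corners, of which there are at most $r$. At a corner $\varphi_\nu$, its derivative jumps up by the length $l_\nu$ of an edge. Thus $\psi+\psi''$ is the measure with atoms $l_\nu$ at $\varphi_\nu$, and
\[
\alpha_q:=\sum_\nu l_\nu e^{-iq\varphi_\nu}=2\pi(1-q^2)\hat\psi(q).
\]
The Fej\'er kernel $\sum_{|q|<2r}(1-\frac{|q|}{2r})e^{iq\varphi}$ is nonnegative and equals $2r$ at $0$. Therefore
\[
\sum_{|q|<2r}\Big(1-\frac{|q|}{2r}\Big)|\alpha_q|^2\ \ge\ 2r\sum_\nu l_\nu^2\ \ge\ 2\alpha_0^2 .
\]
Removing the term $q=0$ gives $\alpha_0\le\sqrt2\sum_{q=1}^{2r}|\alpha_q|$. By \eqref{eq:psi},
\[
\alpha_0\le2\sqrt2\,\pi\eta\sum_{q=2}^{2r}\frac{q^2}{|1-\zeta^q|}.
\]

Finally, $\psi(\varphi)-\operatorname{Re}(e^{-i\varphi}u_z)$ is nonnegative. Its mean is $\alpha_0/2\pi$ and its first Fourier coefficient is $\hat\psi(1)-\bar u_z/2$. Hence $|u_z|\le2|\hat\psi(1)|+\alpha_0/\pi\le G(\zeta)\eta$.
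\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hmm}]
\emph{Step 1: local hashing.} The client publishes a hash function $H:V\to\{\pm1\}$ with uniform, pairwise independent values. It then runs a binary protocol, with estimators $Z'$ and noise level $\sigma'$, on the sequence $x_t=H(v_t)$. The estimator
\[
Z_t(a)=H(a)\big(Z'_t(+1)-Z'_t(-1)\big)
\]
has mean $\E[H(a)H(v_t)]=\ind[v_t=a]$ and second moment at most $4\sigma'^2+1$. For each fixed $H$, hashing maps $\cH(r,s)$ into its binary version and preserves the inequality $P(\cdot\mid E)\le e^bP$. It is therefore enough to treat $V=\{\pm1\}$, and in part (b) to protect all sources $Q\le e^bP$ with $P\in\cH(r,s)$.

\emph{Step 2: the forecaster.} Let $\mathcal K$ be the set of kernels whose entries are multiples of $1/(4r\tau+2r)$. Its size is $J\le(7r\tau)^{2r^2}$.

Any kernel $K$ is bounded entrywise by $(1+\frac1{2\tau})\bar K$ for some $\bar K\in\mathcal K$. To see this, round up the $2r$ numbers $4r\tau K(\cdot,\cdot\mid z)$ to integers, increase one of them until their sum is $4r\tau+2r$, and normalize.

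The list $P_1,\dots,P_N$ consists of the sources with a fixed $z_0$, kernels in $\mathcal K$ and at most $s$ switches. Thus $N\le r\tau^sJ^{s+1}$. Since $(1+\frac1{2\tau})^\tau\le2$, every member of $\cH(r,s)$ is a mixture, over $z_0$, of sources each bounded by some $2P_i$.

Under $\mu$, the state $z_0$ and the first kernel are uniform in $[r]$ and $\mathcal K$. Before each later step, with probability $1/\tau$, the kernel is redrawn uniformly from $\mathcal K$. This source has full support. It gives each $P_i$ a weight of at least
\[
r^{-1}J^{-(s+1)}\tau^{-s}(1-1/\tau)^{\tau-1}\ \ge\ e^{-R_0},\qquad R_0:=1+\ln(r\tau^sJ^{s+1})=O(D).
\]

\emph{Step 3: the forecast norm.} Fix $t\ge1$ and a history $w$. Let $\phi_j=\E_\mu[x_{t+j}\mid w]$ and $\Phi(\zeta)=\sum_{j=0}^{\tau-t}\phi_j\zeta^j$. Condition also on $z_t$, on the current kernel, and on the times and outcomes of all future redraws. The times after $t$ then split into pieces, each with a single kernel.

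Consider a piece of length $d$ that starts at offset $j_0$. Let $T$ be its hidden transition matrix, $p$ the law of the state on entering it, and $o\in[-1,1]^r$ its vector of mean outputs. The piece contributes
\[
\zeta^{j_0}\,p^{\top}(I-\zeta^dT^d)(I-\zeta T)^{-1}o
\]
to $\Phi$. By Lemma~\ref{lem:resolvent}, this has modulus at most $2G(\zeta)$. Future redraws are independent of $w$, so the expected number of pieces is at most $2$. For almost every $\zeta$ on the unit circle, it follows that
\[
|\Phi(\zeta)|\le W(\zeta):=\min\{\tau,\,1+4G(\zeta)\}.
\]

The bound $W$ does not depend on $w$. In $L^2$ of the normalized circle, viewed as a real Hilbert space, $\phi_j=\ip{\Phi/\sqrt W}{\zeta^j\sqrt W}$. Both vectors have squared norm at most $\int W$. So the matrix of the $\phi_j$, with one row for each $w$, has $\gamma_2\le\int W$.

From $|1-e^{i\theta}|\ge2|\theta|/\pi$ on $[-\pi,\pi]$, we get $\int\min\{\tau,1/|1-\zeta^q|\}\le(1+\ln2\tau)/2$. Also $\sum_{q\le2r}q^2\le5r^3$. Hence $\int W\le1+30r^3(1+\ln2\tau)$. Since $F_t(w;t+j,a)=(1+a\phi_j)/2$, we conclude that $\Gamma=O(r^3\log\tau)$.

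\emph{Step 4: parameters.} For (a), take $R=\lambda=R_0$. The inequality in Theorem~\ref{thm:privacy}(a) passes to mixtures of $Q$. For (b), take the empty list, $R=R_0+b+1$ and $\lambda=\ln(1/\delta)$. Every $Q\le e^bP$ satisfies $Q\le2e^{R_0+b}\mu\le e^R\mu$, so Theorem~\ref{thm:privacy}(b) applies. Proposition~\ref{prop:utility} gives both noise levels.
\end{proof}

\section{Exchangeable Sources}\label{sec:exch}

For an exchangeable source, an unused past value can play the role of the simulated block. No forecaster is needed, and the horizon disappears from the bound. A \emph{one-shot oracle} is a protocol for a single collection.

\begin{theorem}[Privacy forever after shuffling time]\label{thm:exch}
Let $\epsilon>0$, and suppose an $\epsilon$-LDP one-shot oracle has noise level $\sigma_0$. Then there is a single protocol that, for every $\tau$, is $\epsilon$-LDP over all exchangeable sources on $V^\tau$ and has noise level $\sigma$ with $\sigma^2\le\sigma_0^2+70$. Conversely, a protocol that is $\epsilon$-LDP over exchangeable sources yields an $\epsilon$-LDP one-shot oracle with the same noise level.
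\end{theorem}

\begin{proof}
Constant sequences are exchangeable, which proves the converse.

\emph{Client.} Apply the oracle to $v_1$. For $i\ge0$, epoch $i$ consists of the times $2^i\le t<2^{i+1}$. In each epoch $i\ge1$, choose a uniform set $I_i$ of $n_i=\lceil2^i/4\rceil$ reporting times. Match them, by a uniform injection $t\mapsto t'$, to non-reporting times of epoch $i-1$. There are enough such times, because $2^{i-1}-n_{i-1}\ge n_i$ with $n_0=0$. All the pairs $\{t,t'\}$ are disjoint.

At a reporting time $t$, publish a fresh hash function $H_t$ as in Step~1 above. Send $y_t=H_t(v_t)$ or $y_t=-H_t(v_{t'})$, each with probability $1/2$.

\emph{Privacy.} Fix the matching and the hash functions. Given $v$, the bits are independent, with means $(H_t(v_t)-H_t(v_{t'}))/2$. Swapping $v_t$ and $v_{t'}$ preserves an exchangeable source and negates exactly one of these means. So every nonempty product of bits has expectation zero, and the bits are uniform.

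Given the bits, the oracle's message is a mixture of its laws on the inputs $a\in V$. Any two such mixtures are within a factor $e^\epsilon$ of each other.

\emph{Server.} Fix $a$. Put $x_t=\ind[v_t=a]$, and let $\bar x_i$ be the average of $x$ over epoch $i$. Given the matching, the variables $Y_t=2y_tH_t(a)$ are independent, with mean $x_t-x_{t'}$ and variance at most $4$. Let $Z_1(a)$ be the oracle's estimator. For $t$ in epoch $j\ge1$, set
\[
Z_t(a)=Z_1(a)+\sum_{i=1}^{j-1}\frac1{n_i}\sum_{u\in I_i}Y_u+\frac{2^j}{n_j}\ind[t\in I_j]\,Y_t .
\]
The partners of $I_i$ form a uniform $n_i$-subset of epoch $i-1$, chosen independently of $I_i$. The mean of $Z_t(a)$ is therefore $x_1+\sum_{i<j}(\bar x_i-\bar x_{i-1})+(x_t-\bar x_{j-1})=x_t$.

The term $Z_1(a)$ is independent of the rest. For the rest, the expected conditional variance given the matching is at most $4(\sum_i1/n_i+4)\le28$. A $0/1$ average over a uniform $n_i$-subset has standard deviation at most $1/(2\sqrt{n_i})$. By Minkowski's inequality, the conditional mean has standard deviation at most $\sum_in_i^{-1/2}+2\le4+\sqrt2+1<\sqrt{42}$. The total variance is at most $\sigma_0^2+28+42$.
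\end{proof}

With optimal local hashing~\cite{wang} as the oracle, the noise level is $O(1/\epsilon)$ for $\epsilon\le1$, whatever $k$ and $\tau$.

\section{Theoretical Comparison}\label{sec:comparison}

Table~\ref{tab:comparison} lists the guarantees. The following theorem shows which features of our bounds are necessary.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Protocol & $\epsilon$-LDP over & Noise level\\
\midrule
LOLOHA~\cite{loloha} & constant sequences & $O(1/\epsilon)$\\
FutureRand~\cite{oww} & binary sequences with $s\ge1$ changes & $O(\sqrt s\log\tau/\epsilon)$, on those sequences\\
Theorem~\ref{thm:exch} & exchangeable sources & $O(1/\epsilon)$\\
LOFORE & $\cH(r,s)$ & $O((s+1)r^5\log^3(2r\tau)/\epsilon)$\\
LOFORE & any class closed under conditioning & $O((\gamma+1)\log\tau\log N/\epsilon)$\\
\bottomrule
\end{tabular}
\caption{Guarantees for $\epsilon\le1$. The root mean squared error is the noise level divided by $\sqrt n$.}
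\label{tab:comparison}
\end{table}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $0<\epsilon\le1$, and consider a protocol with noise level $\sigma$.
\begin{enumerate}
\item[(a)] If it is $(\epsilon,\delta)$-LDP over $\cH(r,s)$, with $\delta\le\epsilon^2/(k\tau)$ and $d=\min\{\tau,r(s+1)\}\ge400$, then $\sigma\ge\sqrt d/(16\epsilon)$.
\item[(b)] If it is $\epsilon$-LDP over $\cH(1,2d)$, with $d\ge1$ and $\tau\ge d^4/\epsilon$, then $4\sigma^2+1\ge d^2/(57\epsilon^2)$.
\item[(c)] If it is $(\epsilon,\delta)$-LDP over the stationary symmetric Markov chains on two values, then $4\sigma^2+1=\Omega(\min\{\log\tau,1/\delta\})$.
\item[(d)] If it is $\epsilon$-LDP on sequences, then $4\sigma^2+1\ge\tau/(4\epsilon^2)$. This holds even if the mean and variance conditions on $Z_t(a)$ are required only on average over each source in $\cH(1,1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Identify two values of $V$ with $\pm1$. On sequences $x\in\{\pm1\}^\tau$, the estimator $X_t=2Z_t(+1)-1$ has mean $x_t$ and second moment at most $\Sigma^2:=4\sigma^2+1$.

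(a) The class contains a deterministic source with any prescribed first $d$ values: the hidden state counts modulo $r$, and the kernel switches every $r$ steps. The matrix of all sign vectors of length $d$ is thus a difference of two submatrices of the matrix of mean curves. Hence $\gamma\ge\sqrt d/2$, and Theorem~\ref{thm:mean} gives the claim.

(b) Let $x$ be uniform, let $Y$ be the transcript, and put $\beta_t=\E[x_t\mid Y]$. Then $1=\E X_tx_t=\E X_t\beta_t$. By Cauchy--Schwarz,
\begin{equation}\label{eq:beta}
\Sigma^2\cdot\E\sum_t\beta_t^2\ \ge\ \tau .
\end{equation}
Fixing $c\le d$ coordinates of $x$ gives a source in $\cH(1,2d)$. By privacy and Bayes' rule, almost surely every such pattern has posterior probability at most $e^\epsilon2^{-c}$. In particular $|\beta_t|\le2\epsilon$.

Fix $Y$. Let $I$ be the set of the $j=\lceil d^2/\epsilon\rceil$ times with the largest $|\beta_t|$. Let $\bar\beta$ be the average of $|\beta_t|$ over $I$, and put $u_t=\sign\beta_t$. Draw $t_1,\dots,t_d$ independently and uniformly from $I$, and let $c$ be the number of distinct times drawn. By Jensen's inequality,
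\[
(1+\bar\beta)^d\le\E\Big[\prod_{i=1}^d(1+u_{t_i}x_{t_i})\,\Big|\,Y\Big]\le e^\epsilon\,\E\,2^{d-c}\le e^\epsilon(1+d/j)^d\le e^{2\epsilon}.
\]
The third inequality holds because each draw repeats an earlier one with conditional probability at most $d/j$. Thus $\bar\beta\le7\epsilon/d$. Outside $I$ we have $|\beta_t|\le\bar\beta$, so
\[
\sum_t\beta_t^2\le4\epsilon^2j+49\tau\epsilon^2/d^2\le57\tau\epsilon^2/d^2 .
\]
Now apply \eqref{eq:beta}.

(c) We may assume that $\tau=2^d$. For $1\le j\le d$, let $P_j$ be the chain with flip probability $2^{-j}$. Let $\Pi_j$ be the orthogonal projection onto the Haar functions whose support has length $2^j$.

In a dyadic block of that length, with probability at least $1/(2e)$, there is exactly one flip and it lies in the middle half. The means over the two halves of the block then differ by at least $1$. Hence $\E_{P_j}\|\Pi_jx\|^2\ge\tau/(8e)\ge\tau/22$.

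Put $W_j=\|\Pi_jX\|/\sqrt\tau$. Since $\E[X\mid x]=x$ and $\|x\|=\sqrt\tau$,
\[
\E_{P_j}W_j\ge\frac1\tau\,\E_{P_j}\ip{\Pi_jX}{x}=\frac1\tau\,\E_{P_j}\|\Pi_jx\|^2\ge\frac1{22}.
\]
Also $\E\sum_jW_j^2\le\Sigma^2$ under every source. Clipping densities as in Theorem~\ref{thm:mean} gives $\E_{P_j}W_j\le e^\epsilon\E_{P_1}W_j+\sqrt\delta\,\Sigma$.

If $\sqrt\delta\,\Sigma>1/44$, we are done. Otherwise $\E_{P_1}W_j\ge1/(44e)$ for every $j$, and so $\Sigma^2\ge d/(44e)^2$.

(d) The two sources that are uniform before time $t$ and constant from time $t$ on belong to $\cH(1,1)$. Since $X_t$ depends only on $x_{\le t}$ and the coins, the weaker conditions still give $\E X_tx_t=1$ and $\E X_t^2\le\Sigma^2$ for uniform $x$. So \eqref{eq:beta} holds. Under LDP on sequences, the posterior density of $x$ is within $2\epsilon$ of $1$. Bessel's inequality gives $\sum_t\beta_t^2\le4\epsilon^2$.
\end{proof}

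Parts (a) and (b) show that, for fixed $r$ and long horizons, both powers of $s$ in Theorem~\ref{thm:hmm} are optimal. Pure and approximate privacy therefore separate here, although they have essentially the same power in ordinary non-interactive LDP~\cite{bns}.

Part (b) also shows that the covering number cannot be dropped from Theorem~\ref{thm:char}. The class $\cH(1,s)$ is closed under conditioning and has $\gamma\le L\sqrt{2s+1}$ by Corollary~\ref{cor:variation}. Yet it requires noise $\Omega(s/\epsilon)$ when $s$ is large and $\tau\ge s^4/\epsilon$.

Part (c) shows that Theorem~\ref{thm:exch} cannot extend to Markov chains. Part (d) shows that the model has to enter the privacy definition. Using it only to weaken the accuracy requirement leaves a noise level of order $\sqrt\tau$, even for a single switch.

\section{Discussion}\label{sec:discussion}

\noindent\textbf{Large domains.} The proof of Theorem~\ref{thm:hmm} needs only that every binary hash of the source lie in $\cH(r,s)$. Suppose that at each step a user either keeps her value or redraws it from a personal distribution, as in the synthetic data of~\cite{loloha}. Every hash is then a two-state chain, so $r=2$ suffices for any $k$.

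\medskip\noindent\textbf{Unknown horizon.} Split time into epochs of lengths $2^j$, $j\ge1$. Let each user report only in one epoch, chosen with probability $6/(\pi j)^2$, and divide her estimator by this probability. The restriction of a source in $\cH(r,s)$ to an epoch remains in the class. Theorem~\ref{thm:hmm}(a) therefore gives $\epsilon$-LDP forever, with noise level $O((s+1)r^5\log^4(2rt)/\epsilon)$ at time $t$.

\medskip\noindent\textbf{Users outside the class.} In Theorem~\ref{thm:hmm}, the client can first pass each hashed bit through $\epsilon_1$-randomized response, for some $\epsilon_1\le1$. This keeps the source in $\cH(r,s)$ and multiplies the noise bound by $O(1/\epsilon_1)$. It adds $\epsilon_1$-LDP for the change of any single value, on every input.

\medskip\noindent\textbf{Limitations.} An adversary who already knows most of a user's sequence may recognize it in her transcript. By Theorem~\ref{thm:lower}(d), preventing this for all sequences costs $\sqrt\tau$. The guarantee concerns one user's transcript, so information from correlated users must be counted as side information, through $b$ in Theorem~\ref{thm:hmm}(b). We do not claim that LOFORE is efficient: its forecaster is a large mixture, and we have no fast sampler for the cover density of the pure version. We report no experiments.

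\section{Related Work}\label{sec:related}

The problem, the use of local hashing to remove the domain size, and the idea of shuffling time come from~\cite{loloha}. The change-based protocols of Erlingsson et al.~\cite{efmrtt} and Ohrimenko, Wirth and Wu~\cite{oww} let each user sample one level of the binary tree of~\cite{dnpr}. We use the same device, but the increments belong to a forecast and not to the data. Joseph et al.~\cite{joseph} also study users who sample from changing distributions. They keep worst-case privacy and prove accuracy under the model, for means over epochs. We make the opposite choice.

Definition~\ref{def:ldp} is due in substance to Geumlek and Chaudhuri~\cite{profile} and to Kawamoto and Murakami~\cite{distp}, and it belongs to the Pufferfish framework~\cite{pufferfish}. The mechanisms of~\cite{profile} are given the user's profile, and their guarantee adds up over repeated samples. For Markov data, Song, Wang and Chaudhuri~\cite{song} and Chakrabarti et al.~\cite{chakrabarti} protect individual values, with noise that grows with the correlation time. The latter work also covers adversaries who know arbitrarily many other values, so its guarantee is incomparable with ours.

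Edmonds, Nikolov and Ullman~\cite{enu} showed that an approximate $\gamma_2$ norm governs linear queries in ordinary non-interactive LDP. Theorem~\ref{thm:mean} is a simple unbiased analogue of their lower bound. What is new in Theorem~\ref{thm:char} is that the same norm, applied only to mean curves, suffices for a streaming client that sees a single realization of an unknown source.

Several ingredients are classical. The sign of a Gaussian projection is a form of the randomizer of Duchi, Jordan and Wainwright~\cite{djw}. The simulated block is a tangent copy in the sense of decoupling~\cite{decoupling}, and the pairing in Section~\ref{sec:exch} recalls von Neumann's extractor. Hypercontractivity as a bound on information flow goes back to Ahlswede and G\'acs~\cite{ag}. Mixing in a data-independent output is a standard route to pure privacy, and our cover density is a version of Shtarkov's normalized maximum likelihood~\cite{shtarkov}. Priors over switching times are standard in universal coding~\cite{willems}. Lemma~\ref{lem:resolvent} combines the invariant polygons of Dmitriev and Dynkin~\cite{dd} with a Fej\'er kernel argument for power sums~\cite{montgomery}.

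\section{Conclusion and Perspectives}\label{sec:conclusion}

Data that change at every step can be monitored in real time while the source behind them stays hidden. For classes closed under conditioning and of small covering number, the price is set by the expected sequences, up to logarithmic factors. It is polylogarithmic in the horizon for hidden Markov sources with few states and switches. A separate protocol makes it independent of the horizon for exchangeable sources.

Three questions remain open. The optimal powers of $r$ and of $\log\tau$ in Theorem~\ref{thm:hmm} are unknown. Theorem~\ref{thm:char} leaves a gap for classes with large covering number, and the exchangeable class shows that such classes need not be hard. Finally, an efficient pure version of LOFORE would be needed for deployment.

\end{document}
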